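# Exact Recovery of Distributions on Multiple Manifolds via Closed-Loop Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether an encoder and a decoder can learn a distribution on several nonlinear manifolds without ever comparing anything in the data space. In closed-loop transcription (CTRL), the only training signal is the second moment of each class of features, before and after one pass through the loop. Existing guarantees treat linear subspaces and give consistency only in the feature space. We prove that, on compact manifolds of dimension at least two, every second-order equilibrium of the closed-loop game recovers the data. The encoder embeds the classes into orthogonal subspaces, and the decoder reproduces each class distribution exactly. For a generic encoder of sufficient rank, the decoder also reconstructs every individual sample. We show that these equilibria exist, whereas exact Nash equilibria do not. For the original zero-sum CTRL game, we determine the coding precisions at which its intended solution is an equilibrium, and prove the same recovery result. Finally, we give Wasserstein error bounds for approximate equilibria, finite samples and noise.

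## 1 Motivation and Context

High-dimensional data such as images are commonly modelled as lying on several low-dimensional manifolds. A good representation should separate these manifolds and allow the data to be regenerated from the features. The second requirement is usually enforced by a reconstruction loss, which needs a meaningful distance on the data space. Closed-loop transcription (Dai et al., 2022) dispenses with this distance. The data pass through an encoder $f$, a decoder $g$, and the same encoder again, and the two maps play a game whose utilities depend only on features. Ma et al. (2022) propose such *self-consistency* as a general principle of learning.

The basic question is whether *self-consistency in the feature space forces consistency in the data space*. There are three reasons for doubt. The utilities see only second moments. The decoder may output any point with the right feature, however far it is from the data. And the utilities give no direct reward for injectivity, since an encoder that collapses a manifold onto a curve can have perfectly isotropic features.

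Dai et al. (2022, Sections 2.1 and 4) ask for $f$ and $g$ to be mutually inverse embeddings, and list reconstruction consistency and the analysis of the game as open problems. Pai et al. (2022) characterized the Stackelberg equilibria of a variant of the game for linear subspaces and linear maps. They left open both nonlinear manifolds and the original simultaneous game. Even in the linear case their equilibria need not recover the data: adding to $g$ any linear map into $\ker f$ changes neither utility.

In this work, we answer the question affirmatively for nonlinear manifolds. We keep the utilities of Pai et al., but require the encoder to be optimal to second order against the decoder it actually faces. Rate reduction has infinitely many flat directions, along which the encoder can probe the loop at no cost. We show that a loop which withstands all these probes must reproduce the data.

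### 1.1 Related Works

**Rate Reduction and CTRL.** Yu et al. (2020) characterized the global maximizers of rate reduction under rank constraints. Wang et al. (2024, 2026) analyzed the landscape of a regularized version and showed that its local maximizers have orthogonal classes. Our auxiliary Lemma 3 is an analogue for unit-norm features. These works treat the features as free variables and have no decoder. Pai (2023) develops the equilibrium theory of CTRL further, and Buchanan et al. (2026) give a recent account. We know of no earlier theorem that derives data-space recovery on nonlinear manifolds from the CTRL utilities.

**Adversarial Autoencoding.** The closest result is due to Ulyanov et al. (2017). They show that global saddle points of an encoder–generator game match the data distribution. Their theorem uses a divergence that separates all feature distributions and a generator fed by a fixed prior, and invertibility requires an additional reconstruction loss. Donahue et al. (2017) and Dumoulin et al. (2017) obtain invertibility from a third network that sees data–feature pairs. Mroueh et al. (2017) match covariances of a separate critic's features. In CTRL the critic also produces the decoder's input, so every probe changes the distribution being tested. Separating these two effects is the main step of our proof.

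## 2 Preliminaries

### 2.1 Representation Learning

Class $j\in\{1,\dots,k\}$ has probability $\pi_j>0$ and distribution $\mu_j$, supported on a manifold $M_j\subset\mathbb R^{d_x}$ of dimension $n_j$. We write $\mathbb E_j$ for expectation under $\mu_j$, and $\mathbb S(V)$ for the unit sphere of a subspace $V$. The encoder and decoder belong to
$$\mathcal F=C^\infty(\mathbb R^{d_x},\mathbb S(\mathbb R^{d_z})),\qquad \mathcal G=C^\infty(\mathbb R^{d_z},\mathbb R^{d_x}).$$
Unit-norm features are also used in the nonlinear experiments of Pai et al. (2022).

Let $\mathrm{Sym}(V)$ be the symmetric matrices with range in $V$, and let $\mathrm{Sym}_0(V)$ be the traceless ones. Both carry the Frobenius norm. Put $a\odot b=ab^\top+ba^\top$.

### 2.2 Closed-Loop Transcription and Rate Reduction

Write $S=g\circ f$ and $T=f\circ g$. The game sees only the matrices
$$A_j=\mathbb E_j[ff^\top],\qquad B_j=\mathbb E_j[(f\circ S)(f\circ S)^\top].$$
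For a coding precision $\varepsilon>0$, let $\alpha=d_z/\varepsilon^2$ and $R(A)=\frac12\log\det(I+\alpha A)$. The *rate reduction* and the *loop error* are
$$Q(A)=R\Big(\sum_j\pi_jA_j\Big)-\sum_j\pi_jR(A_j),\qquad
\Delta=\sum_j\Big[R\Big(\frac{A_j+B_j}2\Big)-\frac{R(A_j)+R(B_j)}2\Big].$$
The function $R$ is strongly concave on positive semidefinite matrices of trace one. Hence $\Delta$ lies between two positive multiples of $\sum_j\|A_j-B_j\|^2$.

### 2.3 Game Theoretic Formulation

A *tangent field* at $f$ is a smooth, compactly supported $h:\mathbb R^{d_x}\to\mathbb R^{d_z}$ with $\langle h,f\rangle=0$. It defines a deviation $f_t=(f+th)/|f+th|$. Dots denote derivatives at $t=0$ with $g$ fixed. With $J(x)=Df(Sx)\,Dg(f(x))$, we have
$$\dot A_j=\mathbb E_j[f\odot h],\qquad \dot B_j=\mathbb E_j[(f\circ S)\odot(h\circ S+Jh)].\tag{1}$$

We call $(f,g)$ a *second-order equilibrium* for utilities $u_{\rm enc},u_{\rm dec}$ if
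$$g\in\arg\max_{\mathcal G}u_{\rm dec}(f,\cdot),\qquad \dot u_{\rm enc}=0\ \text{ and }\ \ddot u_{\rm enc}\le0\ \text{ for every tangent field.}$$
The decoder's condition is the same as in a Stackelberg equilibrium. The encoder's conditions are the standard necessary conditions for a local Nash equilibrium (Ratliff et al., 2016). In a finite-dimensional model, a stationary point that violates them is unstable under gradient play once the encoder's relative learning rate is large enough.

## 3 Multiple-Manifold Pursuit via the CTRL Framework

We seek a pair $(f,g)$ with four properties:

- The encoder is *injective* on the data.
- The encoder is *discriminative* between the classes.
- The loop is *distributionally consistent*: $S_\#\mu_j=\mu_j$.
- The loop is *sample-wise consistent*: $Sx=x$ on $M_j$.

The last two are statements about the data space. We use the utilities of Pai et al. (2022) unchanged.

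**Definition 1 (CTRL-MMP Game).** The closed-loop multi-manifold pursuit game is the simultaneous game between:

1. The encoder, choosing $f\in\mathcal F$, with utility $u_{\rm enc}=Q(A)+\Delta$.
2. The decoder, choosing $g\in\mathcal G$, with utility $u_{\rm dec}=-\Delta$.

**Assumption 1 (Assumptions in CTRL-MMP Games).**

1. (Multiple manifolds.) $k\ge2$, and the $M_j$ are disjoint, compact, connected smooth submanifolds without boundary, with $n_j\ge2$.
2. (Informative data.) Each $\mu_j$ has support $M_j$ and is absolutely continuous with respect to the volume of $M_j$.
3. (Large enough representation space.) $d_z\ge(1+2p)/p^2$, where $p=\min_j\pi_j$.

For ten balanced classes, the last condition is $d_z\ge120$.

A *symmetry* of a map $e:M\to\mathbb S(V)$ is a diffeomorphism $\sigma$ of $M$ such that
$$e(\sigma x)e(\sigma x)^\top=\Lambda\big(e(x)e(x)^\top\big)\qquad\text{for all }x\in M,$$
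for some linear map $\Lambda$ of $\mathrm{Sym}(V)$. We call $e$ *asymmetric* if its only symmetry is the identity. The following is our main theorem.

**Theorem 1 (Second-Order Equilibria of CTRL-MMP Games).** Suppose Assumption 1 holds.

1. If $d_z\ge\sum_j(2n_j+2)$, and $d_x\ge3n_j+2$ and $\pi_j<3/4$ for all $j$, then a second-order equilibrium exists for all sufficiently small $\varepsilon$.
2. For every $\varepsilon>0$, every second-order equilibrium $(f,g)$ has the following properties for all $j$.

   (a) (Injective encoder.) $f|_{M_j}$ is a smooth embedding.

   (b) (Discriminative encoder.) The subspaces $V_j=\operatorname{span}f(M_j)$ are pairwise orthogonal.

   (c) (Distributional consistency.) $S$ restricts to a diffeomorphism of $M_j$, and $S_\#\mu_j=\mu_j$.

   (d) (Sample-wise consistency.) $T$ restricts to a bijection of $f(M_j)$, and $x=g(T^{-1}f(x))$ on $M_j$. Moreover, $S|_{M_j}$ is a symmetry of $f|_{M_j}$. In particular, if $f|_{M_j}$ is asymmetric, then $g(f(x))=x$ for every $x\in M_j$.

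The next theorem shows that asymmetry is typical, gives the exact precision needed for isotropic equilibria, and explains the choice of solution concept. Given pairwise orthogonal subspaces $V_j$, with dimensions $m_j$ and orthogonal projectors $P_j$, define
$$\theta_j=\Big(\frac{\pi_j(m_j+\alpha)}{m_j+\alpha\pi_j}\Big)^2,\qquad
\mathcal E_j(A)=\{e\in C^\infty(M_j,\mathbb S(V_j)):\mathbb E_j[ee^\top]=A\}.$$
As $\varepsilon$ decreases from $\infty$ to $0$, $\theta_j$ increases from $\pi_j^2$ to $1$. The space $\mathcal E_j(A)$ is completely metrizable in the $C^\infty$ topology.

**Theorem 2 (Existence and Genericity).** Suppose Assumption 1 holds.

1. (Generic asymmetry.) If $m_j\ge2n_j+2$ and $A$ has range $V_j$, then the asymmetric embeddings contain a dense $G_\delta$ subset of $\mathcal E_j(A)$. Also, $\mathcal E_j(P_j/m_j)$ is nonempty.
2. (Existence.) Suppose $d_x\ge m_j+n_j$ and $\theta_j\ge\pi_j+\frac14$ for all $j$. For any embeddings $e_j\in\mathcal E_j(P_j/m_j)$, there is a second-order equilibrium with $f|_{M_j}=e_j$ for all $j$.
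3. (Sharpness.) If a second-order equilibrium has $A_j=P_j/m_j$ for all $j$, then $\theta_j\ge\pi_j+\frac14$ for all $j$.
4. (No exact equilibria.) There is no pair in which $g$ is a best response and $f$ is a local maximizer of $u_{\rm enc}(\cdot,g)$ in the Whitney $C^\infty$ topology. In particular, there is no pure Nash equilibrium.

Part 4 parallels the nonexistence results of Farnia and Ozdaglar (2020) for constrained GANs. Both theorems rest on Theorem 3 below, and their proofs are in Appendices A and B.

## 4 Generalization via Closed-Loop Rigidity

We now isolate a principle that does not depend on the utilities. Fix one class and drop its index. Let $V=\operatorname{span}f(M)$ and $m=\dim V$. Call a tangent field *internal* if it has the form $h=w-\langle f,w\rangle f$ with $w\in C_c^\infty(\mathbb R^{d_x},V)$. For $K\in\mathrm{Sym}(V)$, the field
$$h_K=Kf-(f^\top Kf)f$$
is internal after multiplication by a cutoff function.

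**Lemma 1.** If every $f(x)$, $x\in M$, is an eigenvector of a symmetric matrix $G$, then $G$ is scalar on $V$. The map $K\mapsto\dot A[h_K]$ is a positive definite operator on $\mathrm{Sym}_0(V)$.

*Proof.* The continuous function $f^\top Gf$ takes finitely many values on the connected set $M$, so it is constant. Next, $\langle K,\dot A[h_K]\rangle=2\mathbb E|h_K|^2$. By the first claim, this vanishes only if $K$ is scalar on $V$, and hence zero. ∎

**Theorem 3 (Closed-Loop Rigidity).** Let $(M,\mu)$ be a class as in Assumptions 1.1 and 1.2. Suppose that $m\ge2$, that $f(S(M))\subset V$, and that
$$\dot A=0\ \Longrightarrow\ \dot B=0\qquad\text{for every internal field.}\tag{2}$$
Then properties (a), (c) and (d) of Theorem 1 hold for this class.

*Proof.* Let $\nu=S_\#\mu$. By (2) and Lemma 1, there is a linear map $L:\mathrm{Sym}_0(V)\to\mathrm{Sym}(\mathbb R^{d_z})$ with $\dot B=L\dot A$ for all internal fields. By (1), this says
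$$\int f\odot h\,d\nu=\int\big[L(f\odot h)-(f\circ S)\odot Jh\big]\,d\mu.\tag{3}$$

*Step 1: the decoded distribution has a smooth density relative to $\mu$.* Let $(K_a)$ be an orthonormal basis of $\mathrm{Sym}(V)$, let $h_a=h_{K_a}$, and let $P$ project onto $V$. Since $\sum_aK_a^2=\frac{m+1}2P$,
$$\sum_a\langle K_a,f\odot h_a\rangle=(m+1)|Pf|^2-2|Pf|^4.\tag{4}$$
This equals $m-1$ on the support of $\nu$. Insert $h=\varphi h_a$ into (3), where $\varphi\in C_c^\infty(\mathbb R^{d_x})$, pair with $K_a$, and sum over $a$. We obtain $\nu=\rho\mu$, where
$$\rho=\frac1{m-1}\sum_a\big\langle K_a,\ L(f\odot h_a)-(f\circ S)\odot Jh_a\big\rangle\in C^\infty(M).\tag{5}$$
In particular, $S(M)=\operatorname{supp}\nu\subset M$. Substitute $\nu=\rho\mu$ into (3). Since $h$ can be localized and $\mu$ has full support,
$$\rho\,f\odot v+(f\circ S)\odot Jv=L(f\odot v)\tag{6}$$
at every $x\in M$, for every $v\in V$ orthogonal to $f(x)$.

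*Step 2: the density is constant.* Define $F=ff^\top-A$. Taking $v=Df(x)\xi$ in (6), with $\xi$ tangent to $M$, gives an identity of matrix-valued one-forms on $M$:
$$\rho\,dF+d(F\circ S)=L\,dF.\tag{7}$$
The second and third forms are exact. Applying the exterior derivative gives $d\rho\wedge dF=0$, that is,
$$d\rho(\xi)\,dF(\zeta)=d\rho(\zeta)\,dF(\xi)\qquad\text{for all tangent vectors }\xi,\zeta.$$
Since $\dim M\ge2$, it follows that $d\rho=0$ wherever $dF$ is injective.

Let $\Omega$ be the critical set of $S:M\to M$. By Sard's theorem, $S(\Omega)$ has volume zero. Since $\nu\ll\mu\ll\mathrm{vol}$, we get $\mu(\Omega)\le\nu(S(\Omega))=0$. Thus $M\setminus\Omega$ is dense. On this set $df$ is injective, because $S=g\circ f$. So is $dF$, because $z\mapsto zz^\top$ is an immersion of the sphere. Hence $d\rho=0$ everywhere. Connectedness gives $\rho=1$. Therefore $\nu=\mu$ and $S(M)=M$.

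*Step 3: the loop acts linearly on quadratic features.* Put $\Lambda=L-I$. By (7), $F\circ S-\Lambda F$ is constant on $M$. Both terms have mean zero, so
$$F\circ S=\Lambda F\quad\text{on }M.\tag{8}$$
Let $\mathcal W=\operatorname{span}F(M)$. The map $\Lambda$ sends the compact spanning set $F(M)$ onto itself. It is therefore invertible on $\mathcal W$, and all its integer powers there are uniformly bounded. Choosing pairs of nearby powers gives integers $r_i\ge1$ with $\Lambda^{r_i}\to I$ on $\mathcal W$. In particular, $\Lambda=\lim_i\Lambda^{1-r_i}$ on $\mathcal W$.

*Step 4: the loop is invertible.* Let $Z=f(M)$ and $q(z)=zz^\top-A$. Since $T\circ f=f\circ S$, we have $T(Z)=Z$ and $q\circ T=\Lambda q$ on $Z$. Note that $q(z)=q(z')$ exactly when $z'=\pm z$.

Let $Z_0=Z\cap(-Z)$. If $y\in Z_0$, then preimages of $y$ and $-y$ in $Z$ have the same value of $q$, so they are antipodal. Thus $\Lambda^{-1}q(Z_0)\subset q(Z_0)$. Since $q(Z_0)$ is closed, Step 3 gives $\Lambda q(Z_0)\subset q(Z_0)$. This means $T(Z_0)\subset Z_0$.

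Suppose $Tz=Tz'$ for distinct $z,z'\in Z$. Then $z'=-z$, so $z\in Z_0$ and $-Tz\in Z$. A preimage of $-Tz$ in $Z$ must be $z$ or $-z$. Both are sent to $Tz$, a contradiction. So $T$ is a homeomorphism of $Z$.

If $Tz$ and $Tz'$ are close enough, then $\langle z,z'\rangle\ge0$, and
$$|z-z'|\le\|q(z)-q(z')\|\le2\|\Lambda^{-1}\|_{\rm op}\,|Tz-Tz'|.$$
Hence $T^{-1}$ is Lipschitz on $Z$. Every $x\in M$ equals $g(z)$ for some $z\in Z$, and then $f(x)=Tz$. Thus $g\circ T^{-1}$ is a Lipschitz left inverse of $f|_M$, which is therefore a smooth embedding. The smooth map $S=f^{-1}\circ T\circ f$ is a bi-Lipschitz bijection of $M$, hence a diffeomorphism. Finally, extend $\Lambda|_{\mathcal W}$ to $\mathrm{Sym}(V)$ so that it fixes $A$. Then (8) says that $S$ is a symmetry. ∎

Theorem 3 also applies to the game originally proposed by Dai et al. (2022).

**Definition 2 (CTRL Game).** The CTRL game is the zero-sum game in which the encoder maximizes, and the decoder minimizes, $u=Q(A)+Q(B)+\Delta$. A *second-order saddle* is a pair at which $\dot u=0$ and $\ddot u\le0$ along all encoder deviations, while $\dot u=0$ and $\ddot u\ge0$ along all deviations $g+t\psi$ with $\psi\in C_c^\infty$.

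Call a pair *ideal* if $A_j=B_j=P_j/m_j$ for pairwise orthogonal subspaces of dimensions $m_j\ge2$. This is the feature structure that CTRL aims for, and it can be checked from the features alone.

**Theorem 4 (Ideal Saddles of CTRL Games).** Suppose Assumptions 1.1 and 1.2 hold.

1. Every ideal second-order saddle satisfies
$$\pi_j+\tfrac1{20}\le\theta_j\le\pi_j+\tfrac14\qquad\text{for all }j.\tag{9}$$
Conversely, if (9) holds and $d_x\ge m_j+n_j$ for all $j$, then any embeddings $e_j\in\mathcal E_j(P_j/m_j)$ extend to an ideal second-order saddle.
2. At an ideal second-order saddle, properties (a), (c) and (d) of Theorem 1 hold for every class with $\theta_j<\pi_j+\frac14$.

The proof is in Appendix C. The two games thus work on opposite sides of the same threshold. Since some $\pi_j\le\frac12$, the original game has no ideal saddle when $\varepsilon$ is small.

## 5 Finite Samples, Noise, and Approximate Equilibria

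Call $(f,g)$ an *$\eta$-equilibrium* of the CTRL-MMP game if $\Delta\le\eta^2$ and
$$|\dot u_{\rm enc}|\le\eta,\qquad\ddot u_{\rm enc}\le\eta\qquad\text{whenever }\|h\|_{C^1}\le1.$$
Let $W_1$ denote the Wasserstein-1 distance.

**Theorem 5 (Stability).** Suppose Assumption 1 holds and the densities of the $\mu_j$ are smooth and positive. Fix $\beta\in(0,\frac12)$, a ball containing the $M_j$, and a set $\mathcal K\subset\mathcal F\times\mathcal G$ that is compact for locally uniform convergence of all derivatives. There is a constant $C_0$ with the following property.

Let the game be played on any class distributions $\mu_j'$ in the ball, and put $\delta=\max_jW_1(\mu_j',\mu_j)$. Then every $\eta$-equilibrium $(f,g)\in\mathcal K$ satisfies
$$\max_jW_1\big((g\circ f)_\#\mu_j,\ \mu_j\big)\le C_0(\eta+\delta)^\beta.$$

The proof is in Appendix D. It also shows that second-order equilibria in $\mathcal K$ for the $\mu_j$ are $O(\delta)$-equilibria for the $\mu_j'$.

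The $\mu_j'$ may be empirical distributions of samples with bounded noise. With $N$ clean samples per class and $n=\max_jn_j$, we have $\mathbb E\delta=O(N^{-1/s})$ for every $s>n$ (Weed and Bach, 2019). For $\eta=O(\delta)$, the expected error is then at most $N^{-1/(2n)+o(1)}$. The exponent depends only on the intrinsic dimension.

## 6 Conclusion

Second moments of features suffice to identify distributions on nonlinear manifolds, provided that the encoder cannot profit from a small deviation. Injectivity, distributional consistency and generic sample-wise consistency all follow, although no utility measures them.

Our results characterize equilibria and do not prove that a training algorithm reaches one. They allow all smooth deviations of the encoder, and the constant in Theorem 5 is not explicit. The proof of Theorem 3 does not cover curves or disconnected classes, and Theorem 4 concerns only ideal pairs. These are natural directions for future work.

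## References

- S. Buchanan, D. Pai, P. Wang, Y. Ma. Principles and practice of deep representation learning: or a mathematical theory of memory. arXiv:2606.06624, 2026.
- X. Dai et al. CTRL: Closed-loop transcription to an LDR via minimaxing rate reduction. *Entropy* 24(4):456, 2022. arXiv:2111.06636.
- J. Donahue, P. Krähenbühl, T. Darrell. Adversarial feature learning. *ICLR*, 2017.
- V. Dumoulin et al. Adversarially learned inference. *ICLR*, 2017.
- F. Farnia, A. Ozdaglar. GANs may have no Nash equilibria. arXiv:2002.09124, 2020.
- M. Golubitsky, V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.
- Y. Ma, D. Tsao, H.-Y. Shum. On the principles of parsimony and self-consistency for the emergence of intelligence. arXiv:2207.04630, 2022.
- Y. Mroueh, T. Sercu, V. Goel. McGan: Mean and covariance feature matching GAN. *ICML*, 2017.
- D. Pai. Learning low-dimensional structure via closed-loop transcription: Equilibria and optimization. Technical Report UCB/EECS-2023-74, 2023.
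- D. Pai, M. Psenka, C.-Y. Chiu, M. Wu, E. Dobriban, Y. Ma. Pursuit of a discriminative representation for multiple subspaces via sequential games. arXiv:2206.09120, 2022.
- L. Ratliff, S. Burden, S. Sastry. On the characterization of local Nash equilibria in continuous games. *IEEE Trans. Automat. Control* 61(8), 2016.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
- D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15(1), 1987.
- D. Ulyanov, A. Vedaldi, V. Lempitsky. It takes (only) two: Adversarial generator-encoder networks. arXiv:1704.02304, 2017.
- P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu, Y. Ma. A global geometric analysis of maximal coding rate reduction. *ICML*, 2024.
- P. Wang, P. Chen, H. Liu, R. Jiang. A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072, 2026.
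- J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25(4A), 2019.
- Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*, 2020.

# Appendix

Appendix A proves Theorem 1.2. Appendix B proves Theorems 2 and 1.1. Appendices C and D prove Theorems 4 and 5.

## A Proof of Theorem 1.2

We show that the loop error vanishes, then that the classes are orthogonal, and then that Theorem 3 applies. Put
$$X_j=\alpha\pi_jA_j,\quad X=\sum_jX_j,\quad C=(I+X)^{-1},\quad C_j=(I+\alpha A_j)^{-1},\quad G_j=C-C_j.$$
Since $\ddot A_j=2\mathbb E_j[hh^\top-|h|^2ff^\top]$, differentiation gives
$$\dot Q=\alpha\sum_j\pi_j\mathbb E_j[h^\top G_jf],\qquad 2\ddot Q=-\operatorname{tr}[(C\dot X)^2]+\sum_jH_j,\tag{10}$$
where
$$H_j=\pi_j^{-1}\operatorname{tr}[(C_j\dot X_j)^2]+2\alpha\pi_j\mathbb E_j\big[h^\top G_jh-|h|^2f^\top G_jf\big].$$
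When $A_j=B_j$ for all $j$, we also have
$$\dot\Delta=0,\qquad\ddot\Delta=\frac{\alpha^2}8\sum_j\big\|C_j^{1/2}(\dot B_j-\dot A_j)C_j^{1/2}\big\|^2.\tag{11}$$

**Lemma 2.** For every $f\in\mathcal F$, we have $\inf_g\Delta=0$.

*Proof.* Given $\tau>0$, choose finitely many disjoint compact subsets of $f(\bigcup_jM_j)$, each of diameter less than $\tau$, that together carry all but $\tau$ of each $f_\#\mu_j$. Choose a smooth $g$ that is constant on each subset, with value a point whose feature lies in that subset. Then $|f(Sx)-f(x)|<\tau$ with probability at least $1-\tau$ in each class. Hence $\|A_j-B_j\|\le4\tau$. ∎

**Lemma 3.** Suppose $\dot Q=0$ and $\ddot Q\le0$ for all tangent fields. Then each $G_j$ acts on $V_j$ as a scalar $\lambda_j$, and the $V_j$ are pairwise orthogonal.

*Proof.* By (10), every $f(x)$ with $x\in M_j$ is an eigenvector of $G_j$. Lemma 1 gives the first claim. Thus $C=C_j+\lambda_jI$ on $V_j$, so $C$ preserves $V_j$ and commutes with $A_j$.

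Suppose $V_i\not\perp V_j$ for some $i\ne j$. Then $X$ has an eigenspace $Y$, with eigenvalue $\ell>0$, such that the spaces $U_r=V_r\cap Y$ satisfy $U_i\not\perp U_j$. Put $c=1/(1+\ell)$. On each nonzero $U_r$, the matrices $C_r$ and $X_r$ are scalars $c_r=c-\lambda_r$ and $x_r\in(0,\ell]$, related by $c_r=\pi_r/(\pi_r+x_r)$.

Choose unit vectors $u_i\in U_i$ and $u_j\in U_j$ maximizing $s=\langle u_i,u_j\rangle>0$. Then $u_j-su_i\perp V_i$ and $u_i-su_j\perp V_j$.

*A family of deviations.* Let $b\in U_r$ and $K\in\mathrm{Sym}_0(V_r)$, and let $v\perp U_r$ satisfy $Cv=c'v$. Assume that $K=0$ or $v\perp V_r$. On $M_r$, start with the field $\langle b,f\rangle(I-P_r)v/x_r$. By Lemma 1, we can add an internal field to obtain $\dot X_r=b\odot v+K$. Using $x_rc_r/\pi_r=1-c_r$, we find
$$H_r=\pi_r^{-1}\operatorname{tr}[(C_rK)^2]+\frac{2|b|^2}{x_r}\Big[(c'-c)|v|^2+c_r\,v^\top(I-C_r)v\Big].\tag{12}$$
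Here $I-C_r\succeq0$. These deviations can be chosen independently on the disjoint manifolds.

*The eigenvalue $\ell$ is the smallest.* Otherwise, let $v$ be an eigenvector of $C$ with $c'>c$. In every class with $U_r\neq0$, take $K=0$ and $b_r=X_ru_i-\ell\,\mathbf 1_{r=i}u_i$. Then $\sum_rb_r=0$, so $\dot X=0$. Also $b_j=x_jsu_j\ne0$. By (12), $\ddot Q>0$, a contradiction. Hence $\ell\le\operatorname{tr}X/d_z=\alpha/d_z$.

*The two classes gain by separating.* Now choose
$$\dot X_i=u_i\odot u_j-2sA_i,\qquad\dot X_j=-u_i\odot u_j+2sA_j,$$
and leave the other classes fixed. The first matrix equals $u_i\odot(u_j-su_i)+2s(u_iu_i^\top-A_i)$, and the second decomposes similarly. So (12) applies with $c'=c$. For $r\in\{i,j\}$, put $a_r=x_r/(\alpha\pi_r)\le1/(d_z\pi_r)$. Then
$$H_r\ge\frac{4s^2c_r^2(1-a_r)^2}{\pi_r}\ge\frac{4s^2\pi_r(1-a_r)^2}{(\pi_r+\ell)^2}.$$
The matrices $CA_r$ are positive semidefinite. Their traces are at most $1/(1+\ell)$. Their operator norms are at most $1/(1+\alpha\pi_r)$, since $X\succeq\alpha\pi_rA_r$ and $A_r\preceq I$. As $\dot X=2s(A_j-A_i)$,
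$$\operatorname{tr}[(C\dot X)^2]\le\sum_{r\in\{i,j\}}\frac{4s^2}{(1+\ell)(1+\alpha\pi_r)}.$$

Since $p\le\pi_r\le1-p$, Assumption 1.3 implies $d_z\pi_r^2\ge1+2\pi_r$ and $d_z\pi_r(1-\pi_r)\ge2$. Therefore $t=(1-a_r)^2\ge1-2/(d_z\pi_r)$ satisfies $t\ge\pi_r$ and $td_z\pi_r^2\ge1$. Using $\alpha\ge d_z\ell$,
$$t\pi_r(1+\alpha\pi_r)(1+\ell)\ge(\pi_r^2+\ell)(1+\ell)=(\pi_r+\ell)^2+\ell(1-\pi_r)^2>(\pi_r+\ell)^2.$$
Thus $H_i+H_j>\operatorname{tr}[(C\dot X)^2]$, and again $\ddot Q>0$, a contradiction. ∎

*Proof of Theorem 1.2.* By Lemma 2, $A_j=B_j$ for all $j$. By (11), $\dot Q=0$ and $\ddot Q\le-\ddot\Delta\le0$. Lemma 3 gives property (b). Moreover $f(S(M_j))\subset V_j$, so the compact sets $M_j\cup S(M_j)$ are disjoint. We may therefore *localize* an internal field of class $j$: a cutoff makes it vanish near the other classes' sets without changing $\dot A_j$ or $\dot B_j$.

For a localized internal field with $\dot A_j=0$, formula (10) gives $\ddot Q=0$. Hence $\ddot\Delta=0$, and $\dot B_j=0$. This is (2).

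It remains to exclude $\dim V_j=1$. In that case, $f$ has a constant value $z_0$ on $M_j$, and $S$ has a constant value $x_0$ there, with $f(x_0)=\pm z_0$. Take a unit vector $v\perp z_0$ and set $h=\varphi\,(v-\langle f,v\rangle f)$, where $0\le\varphi\le1$ and $\varphi(x_0)=1$. Let the support of $\varphi$ shrink to $x_0$. The $\mu_i$ have no atoms, so $\mathbb E_i|h|^2\to0$ for all $i$. Hence $\ddot Q\to0$ and $\dot A_j\to0$, whereas $\dot B_j\to f(x_0)\odot v\ne0$. Eventually $\ddot u_{\rm enc}>0$, a contradiction.

Theorem 3 now gives (a), (c) and (d). ∎

## B Proof of Theorems 2 and 1.1

### B.1 Generic Encoders

*Proof of Theorem 2.1.* Drop the class index. We count parameters, in the spirit of Sontag (2002). Let $s=\dim\mathrm{Sym}(V)$ and fix an integer $r>s^2$. Let $\mathcal B\subset\mathbb S(V)^{2r}$ consist of the tuples $(z_1,\dots,z_r,y_1,\dots,y_r)$ for which some linear map of $\mathrm{Sym}(V)$ sends each $z_iz_i^\top$ to a positive multiple of $y_iy_i^\top$.

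The linear map and the $z_i$ determine the $y_i$ up to sign. So $\mathcal B$ is semialgebraic of dimension at most $r(m-1)+s^2$. It is thus a finite union of submanifolds of codimension at least $r(m-1)-s^2>2rn$.

By multijet transversality (Golubitsky and Guillemin, 1973, Chapter II), for a residual set of $e\in C^\infty(M,\mathbb S(V))$ the evaluation map on distinct $2r$-tuples is transverse to these submanifolds. Its domain has dimension $2rn$, so it misses $\mathcal B$. Missing $\mathcal B$ is a $G_\delta$ condition, since both $\mathcal B$ and the set of distinct tuples are $\sigma$-compact. By Whitney's theorem, embeddings are open and dense when $m-1\ge2n+1$. So the embeddings that miss $\mathcal B$ form a dense $G_\delta$ set $\mathcal R$.

Every $e\in\mathcal R$ is asymmetric. Indeed, a nontrivial symmetry moves some open set off itself, and $r$ points in that set together with their images would give a tuple in $\mathcal B$.

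For $\Gamma\in GL(V)$, write $e^\Gamma=\Gamma e/|\Gamma e|$. This action preserves $\mathcal B$, and hence $\mathcal R$. Fix $e_0\in\mathcal E(A)$. By Lemma 1, the second moment of $e_0^{I+K}$ has an invertible derivative in $K\in\mathrm{Sym}_0(V)$ at $K=0$. By the implicit function theorem, as $e\to e_0$ there are $K(e)\to0$ with $e^{I+K(e)}\in\mathcal E(A)$. Taking $e\in\mathcal R$ shows that $\mathcal R\cap\mathcal E(A)$ is dense in $\mathcal E(A)$.

For nonemptiness we use the normalization of Tyler (1987). By Fubini's theorem, almost every linear functional $t$ has a nonatomic law under $\mu$. Identify $V$ with $\mathbb R^m$, and let $e$ be the normalization of $(1,t,\dots,t^{m-1})$. Its law gives every hyperplane mass zero. By compactness, there is $\tau>0$ such that $|\langle v,e\rangle|\ge\tau$ with probability at least $1-\frac1{2m}$, for every unit vector $v$.

If $\Sigma\succ0$ has determinant one and largest eigenvalue $\lambda$, then its smallest eigenvalue is at least $\lambda^{1-m}$. Hence
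$$\mathbb E\log(e^\top\Sigma e)\ge\tfrac12\log\lambda-O(1).$$
The left side therefore has a minimizer among such $\Sigma$. Its stationarity equation says that $e^{\Sigma^{1/2}}$ has second moment $I/m$. ∎

### B.2 Isotropic Equilibria

Define the positive constants
$$\kappa_j=\frac{\alpha^2}{2(1+\alpha/m_j)^2},\qquad\lambda_j=\frac1{1+\alpha\pi_j/m_j}-\frac1{1+\alpha/m_j}.$$
If $A_j=B_j=P_j/m_j$ and $\dot B_j-\dot A_j\in\mathrm{Sym}(V_j)$ for all $j$, then (11) becomes
$$\ddot\Delta=\tfrac14\sum_j\kappa_j\|\dot B_j-\dot A_j\|^2.\tag{13}$$

**Lemma 4.** Let $z_j:M_j\to\mathbb S(V_j)$ have second moments $P_j/m_j$. Deform them smoothly in $\mathbb S(\mathbb R^{d_z})$ with velocities $v_j$. Put $v_j^\perp=(I-P_j)v_j$, $K_j=\mathbb E_j[z_j\odot P_jv_j]$ and $N_j=\mathbb E_j[v_j^\perp z_j^\top]$. Their rate reduction satisfies $\dot Q=0$ and
$$\ddot Q\le\sum_j\Big[\kappa_j(\pi_j-\theta_j)\|K_j\|^2-\alpha\pi_j\lambda_j\big(\mathbb E_j|v_j^\perp|^2-m_j\|N_j\|^2\big)\Big].$$
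The last parenthesis is nonnegative. Equality holds if all $v_j^\perp=0$.

*Proof.* Since $G_j=\lambda_jI$ on $V_j$, we have $\dot Q=0$. Consequently $\ddot Q$ depends only on the velocities, and (10) gives the equality case.

For positive semidefinite matrices, $\det(I+\sum_jX_j)\le\prod_j\det(I+X_j)$, with equality when their ranges are orthogonal. So $\ddot Q$ is at most the second derivative of $\sum_j[R(\pi_jA_j)-\pi_jR(A_j)]$. For the $j$th term, the Hessian applied to $\dot A_j=K_j+N_j+N_j^\top$ contributes
$$\kappa_j(\pi_j-\theta_j)\|K_j\|^2+\alpha\pi_j\lambda_jm_j\|N_j\|^2.$$
The gradient $\frac12\alpha\pi_j\lambda_jP_j$, paired with $\ddot A_j$, contributes $-\alpha\pi_j\lambda_j\mathbb E_j|v_j^\perp|^2$. Nonnegativity of the parenthesis is Bessel's inequality. ∎

**Lemma 5.** Let $e_j\in\mathcal E_j(P_j/m_j)$ be embeddings, and let $d_x\ge m_j+n_j$. There is a pair $(f,g)$ such that, for each $j$, $f$ maps a neighborhood of $M_j$ into $V_j$, and on $M_j$ we have
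$$f=e_j,\qquad S=\mathrm{id},\qquad J=P_j-ff^\top.$$

*Proof.* The normal bundle of $e_j(M_j)$ in $\mathbb S(V_j)$ has rank $m_j-1-n_j$. The normal bundle of $M_j$ in $\mathbb R^{d_x}$ has rank $d_x-n_j$. The noninjective maps from a fibre of the first to a fibre of the second, if there are any, have codimension $d_x-m_j+2>n_j$. So a generic bundle map is injective on every fibre.

By the tubular neighborhood theorem, $e_j^{-1}$ then extends to an embedding $\iota_j$ of a neighborhood of $e_j(M_j)$ in $\mathbb S(V_j)$. Near $M_j$, let $f$ be a smooth retraction onto the image of $\iota_j$, followed by $\iota_j^{-1}$. Near $e_j(M_j)$, let $g(z)=\iota_j(P_jz/|P_jz|)$. Then $T(z)=P_jz/|P_jz|$ near $e_j(M_j)$, which gives the formula for $J$.

Extend both maps using cutoffs. For $f$, do this in a stereographic chart whose pole lies outside $\bigcup_jV_j$. ∎

*Proof of Theorem 2.2.* Use the pair from Lemma 5. It has $\Delta=0$, so $g$ is a best response, and $\dot u_{\rm enc}=0$. By (1), $\dot B_j-\dot A_j=\mathbb E_j[f\odot P_jh]=K_j$. Lemma 4 and (13) give
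$$\ddot u_{\rm enc}\le\sum_j\kappa_j\big(\pi_j+\tfrac14-\theta_j\big)\|K_j\|^2\le0.\qquad∎$$

*Proof of Theorem 1.1.* Take $m_j=2n_j+2$. As $\varepsilon\to0$, we have $\theta_j\to1>\pi_j+\frac14$. Apply Theorems 2.1 and 2.2. ∎

*Proof of Theorem 2.3.* Let $\Lambda$ and $\mathcal W$ be as in the proof of Theorem 3, for class $j$. By Lemma 1, each $K\in\mathcal W$ equals $\dot A_j$ for a localized internal field. For this field, $\dot B_j-\dot A_j=\Lambda K$, so
$$0\ge\ddot u_{\rm enc}=\kappa_j\big[(\pi_j-\theta_j)\|K\|^2+\tfrac14\|\Lambda K\|^2\big].$$
The negative powers of $\Lambda$ on $\mathcal W$ are bounded, so $\|\Lambda K\|\ge\|K\|$ for some nonzero $K\in\mathcal W$. The claim follows. ∎

### B.3 Exact Equilibria

*Proof of Theorem 2.4.* Such a pair would be a second-order equilibrium. Fix a class $j$, and let $\xi$ be a smooth vector field on $M_j$ with $\mathbb E_j[dF(\xi)]=0$. Extend $Df\,\xi$ to a localized internal field $h$. It has $\dot A_j=0$.

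By Lemma 1 and the implicit function theorem, there are $K(t)=O(t^2)$ such that the normalization $f_t$ of $f+th+h_{K(t)}$, with $h_{K(t)}$ localized, has the same matrices $A_i$ as $f$. For small $t$, local maximality forces $\Delta(f_t,g)=0$. So $f_t$ attains the same value as $f$ and is also a local maximizer, and $g$ is a best response to it. Theorem 1 gives $(g\circ f_t)_\#\mu_j=\mu_j$.

Differentiating at $t=0$ gives $\mathbb E_j[d(\varphi\circ S)(\xi)]=0$ for all smooth $\varphi$. Since $S$ is a diffeomorphism of $M_j$, we have shown that
$$\mathbb E_j[dF(\xi)]=0\ \Longrightarrow\ \mathbb E_j[d\varphi(\xi)]=0\quad\text{for all }\varphi\in C^\infty(M_j).$$
By linear algebra and full support, every $d\varphi$ is then a constant linear combination of the entries of $dF$. This is impossible, because $C^\infty(M_j)$ is infinite-dimensional. ∎

## C Proof of Theorem 4

At an ideal pair, all first derivatives of $u$ vanish by Lemma 4 and (11).

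*Existence.* Use the pair from Lemma 5. Under an encoder deviation, $f\circ S$ has velocity $h+P_jh$ on $M_j$. Apply Lemma 4 to both $Q(A)$ and $Q(B)$. With $K_j=\mathbb E_j[f\odot P_jh]$, we get
$$\ddot u\le\sum_j\kappa_j\big[5(\pi_j-\theta_j)+\tfrac14\big]\|K_j\|^2.$$
Under a decoder deviation, the velocity of $f\circ S$ on $M_j$ lies in $V_j$. Hence
$$\ddot u=\sum_j\kappa_j\big(\pi_j-\theta_j+\tfrac14\big)\|\dot B_j\|^2.\tag{14}$$
Both expressions have the required signs when (9) holds.

*The decoder's condition.* Now take any ideal second-order saddle and fix $j$. A decoder deviation $\psi$ supported near $Z=f(M_j)$ affects only class $j$. It gives $f\circ S$ the velocity $Df(g(z))\psi(z)$, where $z=f(x)$.

We claim that $Df(g(z))$ has range in $V_j$ for all $z\in Z$. Otherwise, for some vector $\xi$, we have $(I-P_j)Df(g(z))\xi\ne0$ on a nonempty relatively open subset of $Z$. This subset is infinite, since $Z$ is connected and is not a point. Choose more than $\dim\mathrm{Sym}(\mathbb R^{d_z})$ bump functions with small disjoint supports, centered in this subset. Some nontrivial combination $\varphi$ of them has $\dot B_j=0$ for $\psi=\varphi\xi$. In Lemma 4 we then have $K_j=N_j=0$ and $\mathbb E_j|v_j^\perp|^2>0$. Also $\ddot\Delta=0$. Thus $\ddot u<0$, a contradiction.

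By the claim, (14) holds for these deviations. Since $m_j\ge2$, the map $f\circ S$ is not constant on $M_j$, so $Df(g(z))\ne0$ for some $z\in Z$. A sufficiently narrow bump there gives $\dot B_j\ne0$. Therefore $\theta_j\le\pi_j+\frac14$.

*The encoder's condition.* Suppose $\theta_j<\pi_j+\frac14$. By the claim, a localized internal field moves both $f$ and $f\circ S$ with velocities in $V_j$. Hence
$$0\ge\ddot u/\kappa_j=(\pi_j-\theta_j)\big(\|\dot A_j\|^2+\|\dot B_j\|^2\big)+\tfrac14\|\dot B_j-\dot A_j\|^2.\tag{15}$$
If $\dot A_j=0$, this forces $\dot B_j=0$. So Theorem 3 applies, which proves part 2.

Finally, take $\dot A_j=K\in\mathcal W$ in (15), so that $\dot B_j=K+\Lambda K$. Every complex eigenvalue $\omega$ of $\Lambda|_{\mathcal W}$ has modulus one. Summing (15) over the real and imaginary parts of an eigenvector gives
$$(\theta_j-\pi_j)(1+|1+\omega|^2)\ge\tfrac14.$$
Thus $\theta_j\ge\pi_j+\frac1{20}$. This bound is trivial in the remaining case $\theta_j=\pi_j+\frac14$. ∎

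## D Proof of Theorem 5

*Reduction to $\delta=0$.* Let $(f,g)\in\mathcal K$ and $\|h\|_{C^1}\le1$. The matrices $A_j,B_j,\dot A_j,\dot B_j,\ddot A_j$ are averages of uniformly bounded, uniformly Lipschitz functions. They change by $O(\delta)$ when $\mu_j'$ is replaced by $\mu_j$. The remaining matrix $\ddot B_j$ is bounded, and it enters $\ddot u_{\rm enc}$ multiplied by $\partial\Delta/\partial B_j=O(\|A_j-B_j\|)$. So an $\eta$-equilibrium for either family of distributions is an $O(\eta+\delta)$-equilibrium for the other. We may assume $\mu_j'=\mu_j$.

If the bound fails, there is a sequence of $\eta$-equilibria with $\eta\to0$ and $W_1(S_\#\mu_j,\mu_j)/\eta^\beta\to\infty$ for some $j$. By compactness, we may assume that it converges to a pair $(f_0,g_0)$. This pair is a second-order equilibrium, so Theorem 1 applies to it. We drop the index $j$ and work far along the sequence.

Write $a\lesssim\eta^c$ if $|a|=O(\eta^b)$ for every $b<c$. For functions on $M$, this will mean that the bound holds in every $C^s(M)$. We use the following standard fact. If $a$ is uniformly bounded in every $C^s(M)$, then
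$$\sup_{\|\varphi\|_{C^1}\le1}|\mathbb E[\varphi a]|\lesssim\eta^c\quad\Longrightarrow\quad a\lesssim\eta^c.\tag{16}$$
Indeed, since the density is smooth and positive, the hypothesis bounds a fixed negative Sobolev norm of $a$. Interpolation with arbitrarily high Sobolev norms, followed by Sobolev embedding, gives the conclusion.

*The features are close to a subspace.* We have $\dot\Delta=O(\eta)$, so $\dot Q=O(\eta)$. By (10) and (16),
$$r:=Gf-(f^\top Gf)f\lesssim\eta.$$
In the limit, $G$ is a positive scalar $\lambda$ on $\operatorname{span}f_0(M)$, and equals $C-I\preceq0$ on the orthogonal complement. Let $V$ now denote the spectral subspace of $G$ for the eigenvalues near $\lambda$, with projector $P$ and dimension $m\ge2$. Then
$$(I-P)r=(G-(f^\top Gf)I)(I-P)f,$$
and the first factor on the right is uniformly invertible on $V^\perp$. So $(I-P)f\lesssim\eta$ on $M$. It follows that $\operatorname{tr}((I-P)B)\lesssim\eta$.

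Write $G|_V=\lambda'I+K_0$ with $K_0$ traceless. Then $h_{K_0}-r\lesssim\eta$. By Lemma 1 at the limit and continuity, $\mathbb E|h_K|^2$ is uniformly positive definite on $\mathrm{Sym}_0(V)$. Hence $K_0\lesssim\eta$.

*The rigidity hypothesis holds approximately.* Multiply all fields by a fixed cutoff that equals one near $M$ and vanishes near the other classes. Eventually it also equals one on $S(M)$. Let $\Pi$ be the orthogonal projection onto $\mathrm{Sym}_0(V)$. The operator $K\mapsto\Pi\dot A[h_K]$ is uniformly invertible on that space. Define a uniformly bounded linear map $L$ on symmetric matrices by
$$L(Y)=\dot B[h_K],\qquad\text{where }\ \Pi\dot A[h_K]=\Pi Y.$$

Let $h=w-\langle f,w\rangle f$, where $w$ is $V$-valued and $\|w\|_{C^1}\le1$. Subtract the field $h_K$ associated with $Y=\dot A[h]$, and call the result $h'$. Then $\Pi\dot A[h']=0$. The preceding estimates and (10) give $\dot A[h']\lesssim\eta$ and $\ddot Q[h']\lesssim\eta$. Formula (11) holds up to $O(\eta)$, so the equilibrium inequality gives $\dot B[h']\lesssim\eta^{1/2}$. Thus (3), with $\nu=S_\#\mu$, holds up to an error $\lesssim\eta^{1/2}$, uniformly in $w$.

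*The density is close to one.* Define $\rho$ by (5). It is uniformly bounded in every $C^s(M)$. The right side of (4) differs from $m-1$ by $O(|(I-P)f|^2)$, whose integral under $\nu$ is $\lesssim\eta$. Step 1 of Theorem 3 therefore gives
$$\sup_{\|\varphi\|_{C^1}\le1}\Big|\int\varphi\,d\nu-\int\varphi\rho\,d\mu\Big|\lesssim\eta^{1/2}.\tag{17}$$

Substitute this into the approximate form of (3) and apply (16). For $v=(I-ff^\top)v_0$, with $v_0$ a constant unit vector in $V$, the two sides of (6) differ by $\lesssim\eta^{1/2}$. On $M$ we have $df-(I-ff^\top)P\,df\lesssim\eta$. By linearity in $v_0$, the two sides of (7) also differ by $\lesssim\eta^{1/2}$. The exterior derivative gives
$$d\rho\wedge dF\lesssim\eta^{1/2}.$$

The maps $F$ converge to an immersion of $M$, and $\dim M\ge2$. Hence $d\rho\lesssim\eta^{1/2}$. By (17), $\mathbb E\rho-1\lesssim\eta^{1/2}$, so connectedness gives $\rho-1\lesssim\eta^{1/2}$. Now (17) and Kantorovich duality give $W_1(\nu,\mu)\lesssim\eta^{1/2}$. Since $\beta<\frac12$, this contradicts the choice of the sequence. ∎
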